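\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{Tight Finite-Time Bounds for Two-Time-Scale Stochastic Approximation without Convergence on the Faster Time-Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
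Finite-time bounds for general two-time-scale stochastic approximation (SA) assume that the faster iterate converges when the slower one is frozen. We remove this assumption. The faster iterate may cycle, have many equilibria, or come from an unknown learning algorithm, provided its regret on windows of time is small. Under a linear error bound, the slower iterate still has mean square error $\OO(1/k)$, in any norm, with true time-scale separation and without differentiability. The error bound is automatic for finite games with a unique correlated equilibrium at the target. Under an error bound of order $\theta$, the exact worst-case rate is $k^{-2\theta/(3-\theta)}$. When the equilibria jump with the slower variable, a one-sided coupling condition gives the exact rate $k^{-2/5}$ for the usual iteration, while the minimax rate is $k^{-1/2}$. Finally, we find the exact stepsize threshold below which ordinary regret suffices in nonconvex--nonconcave zero-sum games. As an application, two players who see only states and their own payoffs learn a zero-sum stochastic game from one trajectory with mean square error $\OO(\log^2k/k)$.
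\end{abstract}

\section{Introduction}
Stochastic approximation (SA) computes a fixed point of a map from noisy evaluations. In its two-time-scale form \cite{Borkar97}, two such computations are coupled and run at different speeds. They may belong to a policy and a value function, to primal and dual variables, or to the players and the manager of a game \cite{CBB}. The standard model is
\begin{equation*}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1}),\\
y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1}),
\end{aligned}
\end{equation*}
with martingale difference noise and $\beta_k\ll\alpha_k$.

The usual analysis argues that $x_k$ has time to reach the fixed point $x^*(y_k)$ of $f(\cdot,y_k)$, so that $y_k$ runs SA for the reduced map $g(x^*(\cdot),\cdot)$. Finite-time bounds secure this by assuming that $f(\cdot,y)$ is a contraction. When the reduced map is also a contraction and the data are Lipschitz, Chandak \cite{Chandak} proved a mean square error of $\OO(1/k)$ if both stepsizes are of order $1/k$, and of $\OO(\alpha_k)$ under true time-scale separation.

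In many coupled systems the faster iterate does not converge. Gradient play in matching pennies circles the equilibrium forever. A fast Lagrange multiplier has many equilibria at the solution and jumps between extremes nearby. A manager may not even know which algorithm the players use. Borkar \cite{Borkar25} has described the asymptotic behavior in the absence of convergence, without rates. We ask how fast the slower iterate converges in such systems.

\subsection{Main Contributions}
We replace convergence of the faster iterate by a bound on its \emph{regret over windows of time}. Projected SA satisfies this bound for every bounded $f$. We take $\beta_k=\beta/k$, and the rates below are for the best polynomial choice of $\alpha_k$.
\begin{enumerate}
\item \textbf{$\OO(1/k)$ without fast convergence.} Suppose that an $\epsilon$-equilibrium of the faster problem perturbs the mean of $g$ by $\OO(\epsilon^\theta)$. Then the mean square error is $\OO(k^{-2\theta/(3-\theta)})$, and this is tight for every $\theta\in(0,1]$ (Theorem \ref{thm:eb}). The case $\theta=1$ gives $\OO(1/k)$. It covers finite games with a unique correlated equilibrium, zero-sum stochastic games, and linear iterations whose faster matrix is skew-symmetric.
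\item \textbf{Discontinuous reduced maps.} Under a one-sided coupling inequality, the slower iterate tracks the reduced differential inclusion (Theorem \ref{thm:track}). The exact rate of the usual iteration is $k^{-2/5}$. Adding an anchor gives $k^{-1/2}$, which no algorithm can improve (Theorems \ref{thm:rate} and \ref{thm:lower}).
\item \textbf{The role of windows.} Consider a zero-sum game that is $\rho$-weakly convex in $y$ and arbitrary in $x$. Stochastic gradient descent approaches the critical points against every learner with polynomially sublinear ordinary regret if $\beta\rho<1$. At $\beta\rho=1$ it can fail against multiplicative weights, for every polynomial separation of the stepsizes (Theorem \ref{thm:hannan}).
\end{enumerate}
To our knowledge, these are the first finite-time bounds for general two-time-scale iterations whose faster iterate need not converge.

\subsection{Outline and Notation}
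Section \ref{sec:form} states the assumptions and applications, and Section \ref{sec:main} the theorems. Section \ref{sec:outline} presents the lemmas behind them, and Section \ref{sec:conc} lists open questions. Full proofs are in the appendices.

The norm $\|\cdot\|$ is Euclidean, except under Assumption \ref{as:eb}, where it is arbitrary. We write $\Lt{Z}=(\EE\|Z\|^2)^{1/2}$, $\Pi_\Y$ for the Euclidean projection, and $N_\Y$ for the normal cone. The constant $C$ may change from line to line. It depends only on the constants in the assumptions and stepsizes, the norm, and bounds on the initial point and on $y^*$.

\subsection{Related Works}
\textbf{Contractive faster map.} Doan \cite{Doan} proved the rate $\OO(k^{-2/3})$, which was improved in \cite{Chandak}. Under true separation, $\OO(1/k)$ holds with local linearity and can fail without it \cite{Han,SA1}. There are extensions to Markov noise, other norms and projections \cite{CHB,SBM}, and to a non-expansive slower map \cite{Chandak-nonexp,SA2}. In all of these works the faster iterate converges.

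\textbf{No convergence on the faster time-scale.} Asymptotic descriptions through invariant measures appear in \cite{AV,Borkar25}. Rates are known for particular algorithms, and the use of regret comes from that literature. Lin, Jin and Jordan \cite{LJJ} bound the regret of the ascent player on blocks in nonconvex--concave descent-ascent. Zrnic et al.\ \cite{Zrnic} study a leader who holds its decision fixed while no-regret agents respond. V-learning \cite{Bai} combines value updates with weighted regret and has the optimal dependence on the accuracy in finite-horizon games. For discounted games, decentralized learning is analyzed asymptotically in \cite{Sayin}. The works \cite{Wei,Chen} control the last policy iterate, which we do not, at slower polynomial rates.

\section{Problem Formulation}\label{sec:form}
We treat the faster iterate as an input. Let $(x_k)$ be any process in a measurable space $\X$, adapted to a filtration $(\FF_k)$. For a closed convex set $\Y\subseteq\RR^{d_2}$, consider
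\begin{equation}\label{eq:slow}
y_{k+1}=\Pi_\Y\big(y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1})\big).
\end{equation}
Time starts at an integer $k_0\ge\max\{2,\beta\}$, and $y_{k_0}\in\Y$ is deterministic. For some $\af\in(0,1)$, we set
$$\beta_k=\beta/k,\qquad \alpha_k=k^{-\af},\qquad \gamma_k=\beta_k/\alpha_k.$$

\begin{assumption}\label{as:noise}
$M'_{k+1}$ is $\FF_{k+1}$-measurable, $\EE[M'_{k+1}\mid\FF_k]=0$, and $\EE[\|M'_{k+1}\|^2\mid\FF_k]\le\sigma^2(1+\|y_k\|^2)$.
\end{assumption}

The faster problem is described by a set of \emph{deviations} $d$ and a \emph{gain} $r(d,x,y)$. The gain is what the faster side would earn by deviating from $x$ according to $d$. For a finitely supported distribution $\nu$ on $\X$, let $g(\nu,y)$ and $r(d,\nu,y)$ be the averages over $\nu$. Define
$$\gap(\nu,y)=\max\Big\{0,\sup_d r(d,\nu,y)\Big\},\qquad
\Reg_{m,n}=\max_{m\le j\le n}\ \sup_d\sum_{k=m}^{j-1}r(d,x_k,y_k)\ge0.$$
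We call $\nu$ an \emph{equilibrium at $y$} if its gap is zero. We call $\Reg_{m,n}$ the \emph{window regret}, and take it to be measurable. It is a form of adaptive regret \cite{HS}.

\begin{assumption}\label{as:regret}
For some $\Gamma\ge1$ and all $k_0\le m\le n$, we have $\Lt{\Reg_{m,n}}\le\Gamma\big(1/\alpha_n+(n-m)\alpha_m\big)$.
\end{assumption}

The main example is projected SA on a compact convex set $\X$, with the linearized gain:
\begin{equation}\label{eq:fast}
x_{k+1}=\Pi_\X\big(x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1})\big),\qquad r(d,x,y)=\ip{f(x,y)-x}{d-x},\quad d\in\X.
\end{equation}
It satisfies Assumption \ref{as:regret} with no stability condition on $f$ (Lemma \ref{lem:ogd}).

We consider two ways in which regret can control the slower drift. The first is an error bound.

\begin{assumption}\label{as:eb}
$\Y=\RR^{d_2}$, with any norm. On a set $\Y_0$ that contains all the iterates, every $g(x,\cdot)$ and every $r(d,x,\cdot)$ is $L$-Lipschitz. There are $y^*$, $\mu\in[0,1)$, $\kappa\ge0$ and $\theta\in(0,1]$ such that
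$$\|g(\nu,y)-y^*\|\le\mu\|y-y^*\|+\kappa\gap(\nu,y)^\theta\qquad\text{for all $\nu$ and all }y\in\Y_0.$$
\end{assumption}

At zero gap, this says that the reduced map contracts towards $y^*$. The equilibria need not be unique or stable. The second condition also allows the reduced map to jump at $y^*$.

\begin{assumption}\label{as:couple}
The reduced map $H$ is a set-valued map on $\Y$ with closed graph and nonempty convex values. The set $\Y$ and the values of $g$ and $H$ lie in the ball of radius $B$ around $0$. There are $\rho,\kappa\ge0$ such that, for all $u\in\Y$ and $v\in H(u)$:
\begin{enumerate}[label=(\roman*)]
\item $\ip{v'-v}{u'-u}\le\rho\|u'-u\|^2$ for all $u'\in\Y$ and $v'\in H(u')$;
\item there is a deviation $d$ with $\ip{g(x,y)-v}{y-u}\le\rho\|y-u\|^2+\kappa\, r(d,x,y)$ for all $x\in\X$, $y\in\Y$.
\end{enumerate}
\end{assumption}

To obtain convergence to a point under Assumption \ref{as:couple}, we add a one-sided contraction.

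\begin{assumption}\label{as:stable}
There are $y^*\in\Y$ and $\mu<1$ with $\ip{v-y^*}{u-y^*}\le\mu\|u-y^*\|^2$ for all $u\in\Y$ and $v\in H(u)$.
\end{assumption}

\subsection{Applications}
The first three applications use Assumption \ref{as:eb}, and the last two use Assumption \ref{as:couple}. The two propositions are proved in Appendix \ref{app:appl}.

\subsubsection{Control of Finite Games}
A manager tunes a parameter $y$ while the players of a finite game learn. The payoffs and $g$ are bounded and Lipschitz in $y$. We consider two models.
\begin{enumerate}[label=(\roman*)]
\item The game is arbitrary and $x$ is the action profile. A deviation $(i,b,b')$ makes player $i$ use $b'$ whenever it would use $b$, and $r$ is the change in its payoff. The equilibria are the correlated equilibria. Learners for these deviations can be built from \eqref{eq:fast} as in \cite{BM}.
\item The game is two-player zero-sum with matrix $U_y$. The pair $x=(p,q)$ of mixed strategies follows \eqref{eq:fast} with $f(x,y)-x=(U_yq,-U_y^Tp)$, and $g$ is affine in $x$. A distribution $\nu$ is an equilibrium when its mean is a Nash equilibrium.
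\end{enumerate}

\begin{proposition}\label{prop:finite}
Suppose that $\|g(\nu,y)-y^*\|\le\mu_0\|y-y^*\|$ for every $y$ and every equilibrium $\nu$ at $y$, and let $0\le\mu_0<\mu<1$. If the game at $y^*$ has a unique correlated equilibrium in model (i), or a unique Nash equilibrium in model (ii), then Assumption \ref{as:eb} holds with $\theta=1$. Without uniqueness, it holds with some $\theta>0$ if the payoffs, $g$ and the norm are semialgebraic.
\end{proposition}

\subsubsection{Zero-Sum Stochastic Games}
Consider a finite game with rewards $R(s,a,b)\in[0,1]$, kernel $P$, discount factor $\zeta<1$ and value $y^*$. Assume that the expected time to reach any state from any other is at most $T$, however the players act. Along one trajectory, both players can compute
$$y_{k+1}(s_k)=y_k(s_k)+\beta_k\big(G_k-y_k(s_k)\big),\qquad G_k=R(s_k,a_k,b_k)+\zeta y_k(s_{k+1}),$$
starting from zero and leaving the other coordinates unchanged.

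At each state, each player runs a variant of the bandit algorithm of Neu \cite{Neu}. The loss is $l_k=1-(1-\zeta)G_k$ for the maximizer and $(1-\zeta)G_k$ for the minimizer. A player with $J$ actions starts from the uniform distribution and draws its action $a_k$ from its current distribution $\pi_k$ at $s_k$. It then sets
$$\hat l_k(a)=\frac{l_k\mathbf 1\{a_k=a\}}{\pi_k(a)+\alpha_k},$$
and projects $\pi_ke^{-\alpha_k\hat l_k}$ in relative entropy onto the distributions with all entries at least $1/(Jk)$. Neither player sees the actions of the other.

\begin{proposition}\label{prop:sg}
Let $\af=1/2$ and $\beta>(1+T)/(2-2\zeta)$. Then $\EE\|y_k-y^*\|_\infty^2=\OO(\log^2k/k)$. The empirical action frequencies over $[k,2k)$ form a stationary $\epsilon_k$-Nash equilibrium with $\EE\epsilon_k^2=\OO(\log^2k/k)$.
\end{proposition}

\subsubsection{Linear Two-Time-Scale SA}
In \eqref{eq:fast}, let $f(x,y)-x=-A(x-x^*(y))$, where $A$ is invertible, $A+A^T\succeq0$, and $x^*(\cdot)$ is Lipschitz. The matrix $A$ may be skew-symmetric, in which case the faster dynamics is a pure rotation. Suppose that $\X$ contains the ball of radius $c$ around $x^*(y)$ for all $y\in\Y_0$. Taking $d$ in this ball gives $\gap(\nu,y)\ge c\|A(\bar x-x^*(y))\|$, where $\bar x$ is the mean of $\nu$. Hence Assumption \ref{as:eb} holds with $\theta=1$ when $g$ is Lipschitz and affine in $x$, and the reduced map is a contraction.

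\subsubsection{Monotone Faster Maps}\label{sec:mono}
In \eqref{eq:fast}, let $f$ and $g$ be continuous and $\Y$ compact. Suppose that the differences between any two points of $\X\times\Y$ satisfy
\begin{equation}\label{eq:joint}
\kappa\ip{\Delta f-\Delta x}{\Delta x}+\ip{\Delta g}{\Delta y}\le\rho\|\Delta y\|^2.
\end{equation}
Let $H(u)$ be the convex hull of the points $g(d,u)$ with $d=\Pi_\X f(d,u)$. Each such $d$ satisfies $\ip{f(d,u)-d}{x-d}\le0$, so \eqref{eq:joint} gives Assumption \ref{as:couple}(ii) for $v=g(d,u)$. Convex combinations are covered because $r$ is affine in $d$. Part (i) follows by taking $x$ to be a fixed point at $y$, for which $r\le0$.

If $f(\cdot,y)$ is a $\lambda$-contraction and the data are $L$-Lipschitz, as in \cite{Chandak}, then Young's inequality gives \eqref{eq:joint} with $\kappa=1$ and $\rho=L+L^2/(1-\lambda)$. The same computation works with a seminorm on $x$. An example is a critic with ill-conditioned features that affects $g$ only through its predictions. Condition \eqref{eq:joint} also holds for any monotone game in which $y$ prices linear constraints.

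\subsubsection{Robust and Constrained Problems}
Let $\X$ be a compact metric space, $\Y$ compact, and $g(x,y)=b(y)-\nabla_yF(x,y)$. Here $b$ is any Lipschitz map, $F$ and $\nabla_yF$ are continuous, and $\nabla_yF$ is $L$-Lipschitz in $y$. Deviations are finite mixtures of actions, with $r(d,x,y)=F(d,y)-F(x,y)$. No concavity in $x$ is needed. This covers an adversary who chooses scenarios, and fast Lagrange multipliers for nonconvex constraints.

Let $H(u)$ consist of the points $g(d,u)$, where $d$ is a mixture of best responses to $u$. For such $d$,
$$\ip{\nabla_yF(d,u)-\nabla_yF(x,y)}{y-u}\le r(d,x,y)+F(x,u)-F(d,u)+L\|y-u\|^2,$$
and $F(x,u)\le F(d,u)$. This gives Assumption \ref{as:couple}(ii), and (i) follows as before.

\section{Main Results}\label{sec:main}
\subsection{Error Bound}
\begin{theorem}\label{thm:eb}
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions \ref{as:noise}--\ref{as:eb} hold and $\beta(1-\mu)>1/2$. Then $y_k\to y^*$ almost surely, and for all $k\ge k_0$,
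$$\EE\|y_k-y^*\|^2\le C\Gamma^2\Big(\alpha_k^{2\theta}+\gamma_k^{2\theta/(2-\theta)}\Big).$$
Here $C$ does not depend on $\Gamma$, and the bound at time $k$ uses Assumption \ref{as:regret} only for $n\le2k$.
\item For all $\theta,\af,\beta$ and every large $K$, there is a noiseless instance of these assumptions in $\RR^3$, with $L=6$, $\kappa=1$, $\mu=0$, $\Gamma=\beta+4$, $y^*=0$ and $\|y_{k_0}\|\le1$, such that
$$\|y_K-y^*\|^2\ge\tfrac19\max\Big\{\alpha_K^{2\theta},\gamma_K^{2\theta/(2-\theta)}\Big\}.$$
\end{enumerate}
\end{theorem}

The best exponent is $\af=1/(3-\theta)$, which gives the rate $k^{-2\theta/(3-\theta)}$. For $\theta=1$, the choice $\alpha_k=1/\sqrt k$ gives $\OO(1/k)$. The slower iterate then converges at the same rate as if it were given an exact equilibrium at each step. The worst case in (b) is over all faster processes that satisfy Assumption \ref{as:regret}.

\subsection{One-Sided Coupling}
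Under Assumption \ref{as:couple}, the reduced dynamics is the differential inclusion
\begin{equation}\label{eq:di}
\dot z\in\A(z):=H(z)-z-N_\Y(z).
\end{equation}
It has a unique solution from each point of $\Y$. The next result is a finite-time form of the ODE method, and it needs no stability on either time-scale.

\begin{theorem}\label{thm:track}
Let Assumptions \ref{as:noise}, \ref{as:regret} and \ref{as:couple} hold, and let $k_0\le m\le n\le2m$. If $z$ solves \eqref{eq:di} with $z(0)=y_m$, then
$$\EE\big\|y_n-z(\beta_m+\dots+\beta_{n-1})\big\|^2\le C\big(\alpha_m+\gamma_m^{2/3}\big).$$
\end{theorem}

We also study an \emph{anchored} iteration, in the spirit of the proximal point method \cite{Rock}. Put $\Lambda=\rho+1$, $m_0=k_0$ and $m_{j+1}=\lceil(1+\eta)m_j\rceil$ for some $\eta\in(0,1]$. For $m_j\le k<m_{j+1}$, add $\Lambda(y_{m_j}-y_k)$ to $g(x_k,y_k)$ in \eqref{eq:slow}. We choose $\eta$ small and then $\beta$ large, so that
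\begin{equation}\label{eq:anchor}
(1+\eta)^{1/4}\big(\vartheta+2(1+\eta)^{-\beta}\big)<1,\qquad\text{where }\vartheta=\Lambda/(\Lambda+1-\mu).
\end{equation}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:noise}, \ref{as:regret}, \ref{as:couple} and \ref{as:stable} hold and $\beta(1-\mu)>1/2$.
\begin{enumerate}[label=(\alph*)]
\item $\EE\|y_k-y^*\|^2\le C(\alpha_k+\gamma_k^{2/3})$ for all $k\ge k_0$, and $y_k\to y^*$ almost surely.
\item If also $\operatorname{dist}(0,\A(u))\le L\|u-y^*\|$ on $\Y$, then $\EE\|y_k-y^*\|^2\le C(\alpha_k+\gamma_k)$.
\item Under \eqref{eq:anchor}, the anchored iteration satisfies the bound in (b) without the extra condition.
\end{enumerate}
\end{theorem}

Part (a) gives $\OO(k^{-2/5})$ at $\af=2/5$. Parts (b) and (c) give $\OO(k^{-1/2})$ at $\af=1/2$. Part (b) applies when $H$ is an ordinary contraction with fixed point $y^*$.

Both rates are exact, even when the faster process is the SA iteration \eqref{eq:fast}. Let $\mathcal C$ be the class of instances of Subsection \ref{sec:mono} with $\kappa=1$, $\rho=3/2$, $\mu=1/2$, $B=4$ and $\sigma=0$. We also require that $\X$ lie in the unit disk and that $f-x+M$ have conditional second moment at most $4$.

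\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item For all $\af,\beta$ and every large $K$, there is an instance in $\mathcal C$ on which \eqref{eq:slow}--\eqref{eq:fast} has $\EE\|y_K-y^*\|^2\ge\frac16\max\{\alpha_K,\gamma_K^{2/3}\}$.
\item Every algorithm that makes $K$ adaptive noisy queries to $(f,g)$ has mean square error at least $1/(8\sqrt K)$ on some instance in $\mathcal C$ with constant $H$.
\end{enumerate}
\end{theorem}

\subsection{Ordinary Regret}
Many learners control their regret only from the initial time. We determine when this is enough in zero-sum games. Let $\Y$ be compact, $\X$ arbitrary, and $g(x,y)=y-\nabla_yF(x,y)$, so that \eqref{eq:slow} is stochastic gradient descent. Assume that $F$ and $\nabla_yF$ are bounded and that each $F(x,\cdot)+\frac\rho2\|\cdot\|^2$ is convex. Put
$$\Phi=\sup_xF(x,\cdot),\qquad R_k=\max\Big\{0,\ \sup_{d\in\X}\sum_{j=k_0}^{k-1}\big(F(d,y_j)-F(x_j,y_j)\big)\Big\}.$$
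A point $y\in\Y$ is \emph{critical} if $\Phi(u)\ge\Phi(y)-\frac\rho2\|u-y\|^2$ for all $u\in\Y$. This is the first-order condition for minimizing $\Phi$ over $\Y$.

\begin{theorem}\label{thm:hannan}
\begin{enumerate}[label=(\alph*)]
\item Let Assumption \ref{as:noise} hold and $\sum_kR_k/k^2<\infty$ almost surely. If $\beta\rho<1$, then almost surely every limit point of $(y_k)$ is critical.
\item Let $\X=\Y=[-1,1]$ and $F(x,y)=(3xy-y^2/2)/\beta$, so that $\beta\rho=1$ and $0$ is the only critical point. Let there be no noise, and let the faster player use multiplicative weights, $x_k=\tanh(\alpha_k\sum_{j=k_0}^{k-1}y_j)$. Then $y_k\not\to0$ for every $\af\in(0,1)$ and every $y_{k_0}\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The learner in (b) has the standard regret bound $R_k=\OO(k^{\af}+k^{1-\af})$. The game satisfies Assumptions \ref{as:couple} and \ref{as:stable} with $\beta(1-\mu)=2$, so by Theorem \ref{thm:rate} the slower iterate converges against projected SA with the same stepsizes. A larger stepsize therefore does not by itself make a learner fast: the learner must also forget. For descent-ascent with a strongly concave player, a related threshold for local convergence was found in \cite{Li}.
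\end{remark}

\section{Proof Outline}\label{sec:outline}
The lemmas below are proved in Appendix \ref{app:lem}, and the theorems in Appendix \ref{app:thm}. When a starting time $m$ is fixed, we write $t_k=\sum_{j=m}^{k-1}\beta_j$. We begin with the regret bound of Zinkevich \cite{Zink}, in the form that we need.

\begin{lemma}\label{lem:ogd}
In \eqref{eq:fast}, let $\X$ have diameter $D$, let $M_{k+1}$ be a martingale difference, and suppose that $\EE[\|f(x_k,y_k)-x_k+M_{k+1}\|^2\mid\FF_k]\le G^2$. Then Assumption \ref{as:regret} holds with $\Gamma=\max\{1,D^2+G^2+3DG\}$.
\end{lemma}

\subsection{Error Bound}
On a block of time, the weighted empirical distribution of $x_k$ is an approximate equilibrium at the first point $y_m$. Its gap contains the regret and the movement of $y_k$ within the block. Bounding this movement by the sum of the step lengths would lose the rate. We bound it instead by applying the error bound to every initial segment of the block. The movement then appears on both sides of an inequality and can be absorbed.

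\begin{lemma}\label{lem:block}
Let Assumption \ref{as:eb} hold. Take $m<n$ and $\delta\in(0,1]$, and put $\ell=\delta^{1-1/\theta}$, $\tau=(n-m)\beta_m$ and $L_1=1+L+\kappa L$. Define
$$W=\max_{m\le j\le n}\|y_j-y_m\|,\qquad N=\max_{m\le j\le n}\Big\|\sum_{k=m}^{j-1}\beta_kM'_{k+1}\Big\|,\qquad Z=\kappa\tau\delta+\kappa\ell\beta_m\Reg_{m,n}+N.$$
If $L_1\ell\tau\le1/2$, then on every sample path
$$W\le4\tau\|y_m-y^*\|+2Z,\qquad \|y_n-y^*\|\le\big(1-(1-\mu)t_n+4L_1\ell\tau^2\big)\|y_m-y^*\|+2Z.$$
\end{lemma}

\subsection{One-Sided Coupling}
Here we work under the assumptions of Theorem \ref{thm:track}. For $s\in[0,t_n]$, let $y(s)$ and $\psi(s,u)$ be the linear interpolations of $y_k$ and $\|y_k-u\|^2$ at the times $t_k$. The next lemma says that $y(\cdot)$ is an approximate integral solution of \eqref{eq:di}, in the sense of B\'enilan \cite{Benilan}.

\begin{lemma}\label{lem:integral}
Let $u\in\Y$ and $w\in\A(u)$ be $\FF_m$-measurable, with $\|w\|\le2B$. For $0\le s\le s'\le t_n$,
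$$\EE\psi(s',u)-\EE\psi(s,u)\le2\int_s^{s'}\EE\big[\ip{w}{y(t)-u}+\rho\psi(t,u)\big]\,dt+C\big(\gamma_m+(s'-s)\alpha_m\big).$$
\end{lemma}

We then compare $z(s)$ with a sliding window of $y(\cdot)$ of length $\tau$. This is the doubling of variables of Kruzhkov \cite{Kruzhkov}. The terms involving $\dot z$ cancel exactly, so the speed of $z$ enters only at the two ends.

\begin{lemma}\label{lem:double}
Let $V^2=\EE\operatorname{dist}(0,\A(y_m))^2$. For $0<\tau\le t_n$, with $C$ independent of $\tau$,
$$\EE\|y_n-z(t_n)\|^2\le C\big(\tau^2V^2+\alpha_m+\gamma_m/\tau\big).$$
\end{lemma}

The exponent $2/3$ comes from balancing $\tau^2$ against $\gamma_m/\tau$.

\subsection{Ordinary Regret}
Let $\tilde F=F+\frac\rho2\|y\|^2$ and $\tilde\Phi=\Phi+\frac\rho2\|y\|^2$. Ordinary regret controls the uniform averages
$$\bar y_{k+1}=\bar y_k+\tfrac1k(y_k-\bar y_k),\qquad A_{k+1}=A_k+\tfrac1k\big(\tilde F(x_k,y_k)-A_k\big),$$
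started at $\bar y_{k_0}=y_{k_0}$ and $A_{k_0}=\tilde\Phi(y_{k_0})$. They give an energy whose dissipation changes sign at $\beta\rho=1$.

\begin{lemma}\label{lem:energy}
In the setting of Theorem \ref{thm:hannan}(a), put $p_k=y_k-\bar y_k$, $S_k=A_k-\tilde\Phi(\bar y_k)$ and $E_k=\frac1{2\beta}\|p_k\|^2+A_k-\frac\rho2\|\bar y_k\|^2$. Then $S_k\ge-R_k/(k-1)$ and
$$E_{k+1}\le E_k-\tfrac1k\big[(1/\beta-\rho)\|p_k\|^2+S_k\big]+\xi_k,$$
where $\sum_k\xi_k$ converges almost surely.
\end{lemma}

\section{Conclusion and Future Directions}\label{sec:conc}
We have shown that the slower iterate can converge at a polynomial rate, and often at rate $1/k$, while the faster iterate does not converge at all. Our bounds use only the regret of the faster process. When $f$ is a fixed contraction and the faster process is SA, the bounds of \cite{Chandak} use more information and can be better.

Three questions remain. Assumption \ref{as:couple} requires a bounded domain, and a stability theory for unbounded domains is missing. We have not optimized the dependence of the constants on the problem parameters. Finally, the instance behind the term $\gamma_k^{2/3}$ either has a large Lipschitz constant or lets one block of the faster variable respond exactly (Remark \ref{rem:lip}). We do not know whether this term is necessary when the data are uniformly Lipschitz and every block runs SA.

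\appendix
\section{Proofs from Section \ref{sec:outline}}\label{app:lem}
We use Abel summation in the following form. A sum with nonnegative nonincreasing weights is a nonnegative combination of initial partial sums, and the coefficients add up to the largest weight. For nondecreasing weights, the same holds with final partial sums.

\subsection{Proof for Lemma \ref{lem:ogd}}
Let $w_k=f(x_k,y_k)-x_k+M_{k+1}$ and $\chi_k=\ip{w_k}{x_{k+1}-x_k}$. Then $0\le\chi_k\le\min\{\alpha_k\|w_k\|^2,D\|w_k\|\}$. The projection inequality gives
$$r(d,x_k,y_k)\le\frac{\|x_k-d\|^2-\|x_{k+1}-d\|^2}{2\alpha_k}+\chi_k+\ip{M_{k+1}}{x_k-x_m}+\ip{M_{k+1}}{x_m-d}.$$
Sum over $m\le k<j$, where $j\le n$. The first terms add up to at most $D^2/(2\alpha_n)$. The conditional means of $\chi_k$ add up to at most $G^2(n-m)\alpha_m$. The last sum is at most $D\|\sum_kM_{k+1}\|$, uniformly in $d$.

Three martingale terms remain. By Doob's inequality, the maximum over $j$ of each has $L^2$ norm at most $2DG\sqrt{n-m}\le DG(1/\alpha_n+(n-m)\alpha_m)$. \qed

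\subsection{Proof for Lemma \ref{lem:block}}
Write $e=\|y_m-y^*\|$. For $m<j\le n$, let $\nu_j$ put mass $\beta_k/t_j$ on $x_k$ for $m\le k<j$. Note that $t_j\le\tau\le1/2$. Abel summation and the Lipschitz property of $r$ give
$$t_j\gap(\nu_j,y_m)\le\beta_m\Reg_{m,n}+L\tau W.$$
Since $c^\theta\le\delta+\ell c$ for all $c\ge0$, Assumption \ref{as:eb} yields
$$t_j\|g(\nu_j,y_m)-y^*\|\le\mu t_je+\kappa\tau\delta+\kappa\ell(\beta_m\Reg_{m,n}+L\tau W).$$
By \eqref{eq:slow}, $y_j$ is within $(1+L)\tau W+N$ of $(1-t_j)y_m+t_jg(\nu_j,y_m)$. As $\ell\ge1$, we obtain
\begin{equation}\label{eq:prefix}
\|y_j-y^*-(1-t_j)(y_m-y^*)\|\le\mu t_je+L_1\ell\tau W+Z.
\end{equation}
It follows that $W\le2\tau e+W/2+Z$, which is the first claim. Substituting it into \eqref{eq:prefix} with $j=n$ gives the second. \qed

\subsection{Proof for Lemma \ref{lem:integral}}
There is $v\in H(u)$ with $v-u-w\in N_\Y(u)$, and hence $\ip{v-u}{y_k-u}\le\ip w{y_k-u}$. By Assumption \ref{as:couple}(ii), on each sample path there is one deviation $d$ such that, for all $k$,
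\begin{equation}\label{eq:hk}
h_k:=\ip{g(x_k,y_k)-y_k-w}{y_k-u}-\rho\|y_k-u\|^2\le\kappa\,r(d,x_k,y_k).
\end{equation}
The projection is non-expansive and $u$ is $\FF_m$-measurable. So for $t\in(t_k,t_{k+1})$,
$$\frac{d}{dt}\EE\psi(t,u)\le2\EE\big[\ip w{y_k-u}+\rho\|y_k-u\|^2+h_k\big]+C\beta_m.$$
Since $\Y$ is bounded and $\EE\|y_{k+1}-y_k\|\le C\beta_m$, we may replace $y_k$ by $y(t)$ in the first term and $\|y_k-u\|^2$ by $\psi(t,u)$ in the second, at a cost of $C\beta_m$. These errors integrate to at most $C\gamma_m$, because $t_n\le\beta$ and $\beta_m\le\gamma_m$.

It remains to integrate $h_k$. Let $s<s'$, with $s\in[t_i,t_{i+1})$ and $s'\in(t_{l-1},t_l]$. The integral is a sum over $i\le k<l$ with weights at most $\beta_m$, and the weights after the first are nonincreasing. By \eqref{eq:hk} it is at most $\kappa\beta_m(\Reg_{i,i+1}+\Reg_{i+1,l})$. Its mean is therefore at most $\kappa\Gamma\beta_m(2/\alpha_n+(l-i)\alpha_m)$. Since $(l-i-2)\beta_n\le s'-s$ and $n\le2m$, this is at most $C(\gamma_m+(s'-s)\alpha_m)$. \qed

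\subsection{Proof for Lemma \ref{lem:double}}
The operator $\mathcal B=\rho I-H+N_\Y$ is monotone by Assumption \ref{as:couple}(i). For any $c\in\RR^{d_2}$, Kakutani's theorem gives a fixed point of $v\mapsto H(\Pi_\Y((c+v)/(1+\rho)))$. Thus $I+\mathcal B$ is onto, and $\mathcal B$ is maximal monotone.

We have $\A=-\mathcal B+(\rho-1)I$, so the standard theory \cite[Chapter III]{Brezis} applies. The inclusion \eqref{eq:di} has a unique Lipschitz solution, which depends continuously on $z(0)$. Its right derivative $\dot z(s)$ exists everywhere and is the element of least norm in $\A(z(s))$. Moreover, $\|\dot z(s)\|\le e^{\rho s}\|\dot z(0)\|$. Hence $\|\dot z(s)\|\le2B$ and $\Lt{\dot z(s)}\le CV$ on $[0,t_n]$.

Let $\varepsilon=\tau^2V^2+\alpha_m+\gamma_m/\tau$. For $0\le s\le t_n-\tau$, define
$$D(s)=\frac1\tau\int_s^{s+\tau}\EE\psi(t,z(s))\,dt.$$
This function is Lipschitz. Since $\nabla_u\psi(t,u)=-2(y(t)-u)$, its right derivative is
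$$D'(s)=\frac1\tau\Big(\EE\psi(s+\tau,z(s))-\EE\psi(s,z(s))-2\int_s^{s+\tau}\EE\ip{\dot z(s)}{y(t)-z(s)}\,dt\Big).$$
Lemma \ref{lem:integral} with $(u,w)=(z(s),\dot z(s))$ gives $D'\le2\rho D+C\varepsilon$. Therefore $D(t_n-\tau)\le C(D(0)+\varepsilon)$.

For the two ends, let $(u,w)$ be the value of $(z,\dot z)$ at a fixed time. By convexity, $\|y(t)-u\|^2\le\psi(t,u)$, so $2\ip w{y(t)-u}\le\tau\|w\|^2+\psi(t,u)/\tau$. Lemma \ref{lem:integral} and Gronwall's inequality then give
$$\EE\psi(s',u)\le C\big(\EE\psi(s,u)+\varepsilon\big)\qquad\text{for }s\le s'\le\min\{s+\tau,t_n\}.$$
With $u=z(0)$ and $s=0$, this shows that $D(0)\le C\varepsilon$. Next take $u=z(t_n-\tau)$ and $s'=t_n$, and average over $s\in[t_n-\tau,t_n]$. This shows that $\EE\|y_n-z(t_n-\tau)\|^2\le C\varepsilon$. Finally, $\Lt{z(t_n)-z(t_n-\tau)}\le C\tau V$. \qed

\subsection{Proof for Lemma \ref{lem:energy}}
For any $d\in\X$, Jensen's inequality gives
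$$(k-1)\tilde F(d,\bar y_k)\le(k_0-1)\tilde\Phi(y_{k_0})+\sum_{j=k_0}^{k-1}\tilde F(d,y_j)\le(k-1)A_k+R_k.$$
This proves the first claim. For an $\FF_k$-measurable $u\in\Y$, convexity of $\tilde F$ in $y$ gives
$$\ip{\nabla_yF(x_k,y_k)}{u-y_k}\le\tilde\Phi(u)-\tilde F(x_k,y_k)+\rho\ip{y_k}{y_k-u}.$$
Expanding the square in \eqref{eq:slow} and adding the recursion for $A_k$, we get
\begin{equation}\label{eq:basic}
\frac{\|y_{k+1}-u\|^2}{2\beta}+A_{k+1}\le\frac{\|y_k-u\|^2}{2\beta}+A_k+\frac1k\big[\tilde\Phi(u)-A_k+\rho\ip{y_k}{y_k-u}\big]+\xi_k(u).
\end{equation}
Here $\xi_k(u)=\frac1k\ip{M'_{k+1}}{y_k-u}+\frac\beta{2k^2}\|\nabla_yF(x_k,y_k)-M'_{k+1}\|^2$. Along any adapted sequence of points $u$, the series of these terms converges almost surely.

Take $u=\bar y_k$. Up to terms with summable absolute means,
$$\|p_{k+1}\|^2=\|y_{k+1}-\bar y_k\|^2-\tfrac2k\|p_k\|^2,\qquad\|\bar y_{k+1}\|^2=\|\bar y_k\|^2+\tfrac2k\ip{\bar y_k}{p_k}.$$
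Combining these with \eqref{eq:basic} and $\ip{y_k}{p_k}-\ip{\bar y_k}{p_k}=\|p_k\|^2$ proves the second claim. \qed

\section{Proofs for the Theorems}\label{app:thm}
We use one observation twice. Suppose that $\Y$ and $g$ are bounded. The martingale series $\sum_k\beta_k(\|M'_{k+1}\|-\EE[\|M'_{k+1}\|\mid\FF_k])$ converges. Hence, almost surely, for every $\eta>0$,
\begin{equation}\label{eq:slowosc}
\limsup_{k\to\infty}\sum_{k\le j\le(1+\eta)k}\|y_{j+1}-y_j\|\le C\eta.
\end{equation}
Throughout this appendix, $e_k=\Lt{y_k-y^*}$.

\subsection{Proof for Theorem \ref{thm:eb}}
\textbf{(a)} In this part, constants do not depend on $\Gamma$. Let
$$s=\min\Big\{\af\theta,\frac{(1-\af)\theta}{2-\theta}\Big\}\le\frac12,\qquad\delta_m=m^{-s},\qquad\ell_m=\delta_m^{1-1/\theta}.$$
We must show that $e_k\le C\Gamma\delta_k$. The choice of $s$ gives
\begin{equation}\label{eq:scales}
\ell_m\alpha_m\le\delta_m,\qquad\ell_m^2\gamma_m\le\beta\delta_m,\qquad\ell_m\beta_m\le\beta\delta_m^2.
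\end{equation}
Fix $q\in(1/2,\beta(1-\mu))$. Choose $\eta\in(0,1]$ so small that $L_1\beta\eta\le1/2$ and $\frac{1-\mu}{1+\eta}-4L_1\beta\eta>q/\beta$. Apply Lemma \ref{lem:block} with $\delta=\delta_m$ and $n=m+\lfloor\eta m/\ell_m\rfloor\le2m$. By \eqref{eq:scales}, $m/\ell_m\to\infty$. So for large $m$, we have $\beta\eta/2\le\ell_m\tau\le\beta\eta$ and $t_n\ge\tau/(1+\eta)$.

Assumption \ref{as:regret} and \eqref{eq:scales} give
$$\ell_m\beta_m\Lt{\Reg_{m,n}}\le\Gamma(2\ell_m\gamma_m+\tau\ell_m\alpha_m)\le C\Gamma\tau\delta_m.$$
Doob's inequality and the equivalence of norms give
$$\Lt N\le C\sqrt{\tau\beta_m}\,(1+e_m+\Lt W)\le C\tau\delta_m(1+e_m+\Lt W).$$
These norms are finite. Indeed, Assumption \ref{as:eb} for a point mass gives $\|g(x_k,y_k)-y^*\|\le\|y_k-y^*\|+\kappa(1+\Reg_{k,k+1})$, so $e_k\le C_k\Gamma$ for each fixed $k$.

Since $\Lt W\le2e_m+2\Lt Z$, we obtain $\Lt Z\le C\tau\delta_m(\Gamma+e_m)$ for large $m$. Lemma \ref{lem:block} now shows that, for all $m$ beyond some $m_*$ independent of $\Gamma$,
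$$e_n\le(1-q\tau/\beta)e_m+C\Gamma\tau\delta_m.$$
On the other hand, $\delta_n=(1+\tau/\beta)^{-s}\delta_m\ge(1-\tau/(2\beta))\delta_m$. Thus $e_m\le C'\Gamma\delta_m$ implies $e_n\le C'\Gamma\delta_n$ whenever $C'(q-1/2)\ge C\beta$. Induction along consecutive blocks from $m_*$ proves the bound at their endpoints. The bound on $W$ extends it to all times.

For almost sure convergence, consider the blocks that start in $[k,2k]$, for large $k$. Their values of $\tau$ add up to at most $C$, and the contraction factor in Lemma \ref{lem:block} is at most one. So the maximum of $\|y_j-y^*\|$ over these blocks has $L^2$ norm at most $C\Gamma\delta_k$. This is summable over $k=2^i$.

\textbf{(b)} Write $y=(y',y'')\in\RR\times\mathbb C$. Let $x=(p,q)$, with $p$ in the unit ball of $\RR\times\mathbb C$ and $q$ in the unit disk. Put $g(x,y)=p$. The faster player has payoff $-\|p\|^{1/\theta}+3\ip q{y''}$, and $r(d,x,y)$ is the change in payoff from playing $d\in\X$ in place of $x$. Deviating to a best response shows that
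$$\gap(\nu,y)\ge\int\|p\|^{1/\theta}\,d\nu\ge\|g(\nu,y)\|^{1/\theta}.$$
So Assumption \ref{as:eb} holds. From time $K$ on, let the player best respond, so that all gains are nonpositive. It then suffices to check windows with $n\le K$.

For the first term, let $y_{k_0}=(\alpha_K^\theta,0)$ and $p_k=y_{k_0}$ for $k<K$. Then $y_K=y_{k_0}$, and every gain is at most $\alpha_K$.

For the second, let $\Delta=\gamma_K^{1/(2-\theta)}\le1$ and $\omega=\Delta^{\theta-1}$. With $t_k=\sum_{j=k_0}^{k-1}\beta_j$, prescribe
$$q_k=e^{i\omega t_k},\qquad y_k=\tfrac13(\Delta^\theta,\Delta q_k),\qquad p_k=y_k+(y_{k+1}-y_k)/\beta_k.$$
Then \eqref{eq:slow} holds, and $\|p_k\|\le(\Delta^\theta+\Delta+\Delta\omega)/3\le\Delta^\theta$. The realized payoff is therefore nonnegative, and the regret on an interval is at most $\Delta|\sum q_k|$.

At most $\omega\beta$ indices have $\omega\beta_k>1$. At the other indices, the phase increments are monotone and lie in $[\omega\beta_n,1]$. By the Kusmin--Landau inequality, their sum has modulus at most $4/(\omega\beta_n)$. Hence
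$$\Reg_{m,n}\le\beta\Delta^\theta+4\gamma_K/\beta_n\le(\beta+4)/\alpha_n,$$
while $\|y_K\|\ge\Delta^\theta/3$. \qed

\subsection{Proof for Theorem \ref{thm:track}}
If $\gamma_m^{1/3}\le t_n$, apply Lemma \ref{lem:double} with $\tau=\gamma_m^{1/3}$ and $V\le2B$. Otherwise, $\Lt{y_n-y_m}$ and $\Lt{z(t_n)-y_m}$ are both at most $Ct_n\le C\gamma_m^{1/3}$. \qed

\subsection{Proof for Theorem \ref{thm:rate}}
Assumption \ref{as:stable} implies that
\begin{equation}\label{eq:diss}
\ip w{u-y^*}\le-(1-\mu)\|u-y^*\|^2\qquad\text{for all }w\in\A(u).
\end{equation}
For large $n$, take $m=\lceil n/2\rceil$. Since $t_n\ge\beta\log(n/m)$, \eqref{eq:diss} gives $\|z(t_n)-y^*\|\le(m/n)^{1/2}\|y_m-y^*\|$.

\textbf{(a)} Let $s=\min\{\af/2,(1-\af)/3\}\le1/5$. Theorem \ref{thm:track} gives
$$n^se_n\le(m/n)^{1/2-s}\,m^se_m+C.$$
The factor tends to $2^{s-1/2}<1$, so $n^se_n$ is bounded. For each rational $\eta>0$, the errors are summable along $k_j=\lceil(1+\eta)^j\rceil$, so $y_{k_j}\to y^*$ almost surely. Now \eqref{eq:slowosc} gives $y_k\to y^*$.

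\textbf{(b)} Let $s=\min\{\af,1-\af\}/2\le1/4$. Here $V\le Le_m$, so Lemma \ref{lem:double} gives
$$e_n\le\big((m/n)^{1/2}+C\tau\big)e_m+C\tau^{-1/2}m^{-s}.$$
Fix a small constant $\tau$ and argue as in (a).

\textbf{(c)} Let $s$ be as in (b), and let $2\beta\le m=m_j\le n\le m_{j+1}$. By maximal monotonicity of $\mathcal B$, there is a unique $u\in\Y$ with $w:=\Lambda(u-y_m)\in\A(u)$, and it depends continuously on $y_m$. By \eqref{eq:diss}, $\|u-y^*\|\le\vartheta\|y_m-y^*\|$. With $h_k$ as in \eqref{eq:hk},
$$\ip{g(x_k,y_k)-y_k+\Lambda(y_m-y_k)}{y_k-u}=h_k-\|y_k-u\|^2.$$
Therefore
$$\EE\|y_{k+1}-u\|^2\le(1-2\beta_k)\EE\|y_k-u\|^2+2\beta_k\EE h_k+C\beta_k^2.$$
Condition \eqref{eq:anchor} implies $\beta>1$, so the weights $\beta_k\prod_{k<i<n}(1-2\beta_i)$ are nondecreasing in $k$. By Abel summation and \eqref{eq:hk}, the weighted sum of the $\EE h_k$ is at most $\kappa\beta_m\max_{m\le k\le n}\EE\Reg_{k,n}\le C(\gamma_m+\alpha_m)$. Hence $\Lt{y_n-u}\le2(m/n)^\beta e_m+Cm^{-s}$, and
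$$e_n\le\big(\vartheta+2(m/n)^\beta\big)e_m+Cm^{-s}.$$
By \eqref{eq:anchor}, $m_j^se_{m_j}$ is bounded. The last inequality also covers the intermediate times. \qed

\subsection{Proof for Theorem \ref{thm:lower}}
\textbf{(a), the term $\gamma_K^{2/3}$.} In this instance $y_k$ rotates too quickly for the faster iterate to damp it. Identify $\RR^2$ with $\mathbb C$, and let $\epsilon=\gamma_K^{1/3}/2\le1$. Let $\X$ and $\Y$ be the disks of radii $1$ and $\epsilon$. Take no noise, and put
$$f(x,y)=x+\epsilon y-\epsilon^2x,\qquad g(x,y)=(3/2+i/\epsilon)y-\epsilon x.$$
Then \eqref{eq:joint} holds and $H(y)=(1/2+i/\epsilon)y$. So the instance is in $\mathcal C$, with $y^*=0$. Write $y_k=\epsilon w_k$, and start from $x_{k_0}=0$ and $w_{k_0}=1$. The iteration becomes
$$x_{k+1}=(1-\epsilon^2\alpha_k)x_k+\epsilon^2\alpha_kw_k,\qquad w_{k+1}=\Pi_\X(p_k),\qquad p_k=w_k+\beta_k\big((1/2+i/\epsilon)w_k-x_k\big).$$
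We show by induction that $|w_n|=1$ and $|x_n|\le1/2$ for all $n\le K$. Suppose this holds for $k<n$. Then $\ip{p_k}{w_k}\ge1$, so $|w_{k+1}|=1$. Also $|p_k|^2\le1+2\beta_k+4\beta_k^2/\epsilon^2$, so $|p_k-w_{k+1}|\le\beta_k+2\beta_k^2/\epsilon^2$. It follows that
$$\Big|w_k-\frac{\epsilon}{i\beta_k}(w_{k+1}-w_k)\Big|\le2\epsilon+2\beta_k/\epsilon.$$
Now $x_n=\sum_{k<n}c_kw_k$, where $c_k=\epsilon^2\alpha_k\prod_{k<j<n}(1-\epsilon^2\alpha_j)$ and $\sum c_k\le1$. The ratios $c_k/\beta_k$ are nondecreasing and at most $\epsilon^2/\gamma_K$. Abel summation gives
$$|x_n|\le2\epsilon^3/\gamma_K+2\epsilon+2\epsilon\sum_{k\ge k_0}\alpha_k\beta_k=1/4+\OO(\epsilon).$$
For large $K$ this closes the induction, and $|y_K|^2=\gamma_K^{2/3}/4$.

\textbf{(a), the term $\alpha_K$.} We use a nonlinearity in the slower update, as in \cite{Han}. Take $\X=\Y=[-1,1]$, $f=0$, $g=|x|$ and $x_{k_0}=y_{k_0}=1$. Let the $M_k$ be independent random signs. Then $y^*=0$ and no projection is active. The recursion $\EE x_{k+1}^2=(1-\alpha_k)^2\EE x_k^2+\alpha_k^2$ gives $\EE x_k^2\ge\alpha_k/2$ by induction. By Khintchine's inequality, $\EE|x_k|\ge\sqrt{\alpha_k/6}$. Since $y_K$ is a convex combination of $1$ and the earlier $|x_k|$, we get $\EE y_K\ge\sqrt{\alpha_K/6}$.

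\textbf{(b)} Take $\X=\Y=[-1,1]$, $f_\pm=x+\epsilon^2(\pm1-x)$ and $g=\epsilon x$, where $\epsilon^2=1/(2\sqrt K)$. Add standard Gaussian noise to $f$. Both instances are in $\mathcal C$, with $H\equiv y^*=\pm\epsilon$. The relative entropy between the two laws of the observations is at most $2K\epsilon^4=1/2$, so their total variation distance is at most $1/2$. Under one of them, the output fails to have the sign of $y^*$ with probability at least $1/4$. Its mean square error is then at least $\epsilon^2/4$. \qed

\begin{remark}\label{rem:lip}
The first instance can be made uniformly Lipschitz. Add a faster block $x'$ in the unit disk with drift $y-i\epsilon x'$, and put $g=\frac32y-x'-\epsilon x$. Then \eqref{eq:joint} still holds. If this block stays at its equilibrium $-iy_k/\epsilon$, it contributes no regret, and the trajectory is unchanged.
\end{remark}

\subsection{Proof for Theorem \ref{thm:hannan}}
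\textbf{(a)} The energy $E_k$ is bounded, and the negative parts of $S_k/k$ are summable. So Lemma \ref{lem:energy} gives $\sum_k(\|p_k\|^2+|S_k|)/k<\infty$ almost surely. The function $\tilde\Phi$ is Lipschitz. By \eqref{eq:slowosc} and the recursions for $\bar y_k$ and $A_k$, both $p_k$ and $S_k$ change by at most $C\eta+o(1)$ over $[k,(1+\eta)k]$. Hence $p_k\to0$ and $S_k\to0$.

Suppose that $y_{k_i}\to y$. Since $p_k\to0$, we have $\bar y_j\to y$, $y_j\to y$ and $A_j\to\tilde\Phi(y)$, uniformly over $j\in[k_i,2k_i]$. Fix $u$ in a countable dense subset of $\Y$, sum \eqref{eq:basic} over these indices, and let $i\to\infty$. We obtain
$$0\le\tilde\Phi(u)-\tilde\Phi(y)+\rho\ip y{y-u}=\Phi(u)-\Phi(y)+\tfrac\rho2\|u-y\|^2.$$
By continuity, this holds for all $u\in\Y$.

\textbf{(b)} We use an energy that cannot decay, in the spirit of \cite{BP}. Put
$$s_k=\frac1{k-1}\sum_{j=k_0}^{k-1}y_j,\qquad p_k=y_k-s_k,\qquad \ell_k=(k-1)\alpha_k,\qquad V_k(s)=\frac{\log\cosh(\ell_ks)}{\ell_k}.$$
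The function $V_k$ is convex and nondecreasing in $k$, and $x_k=V_k'(s_k)$. For large $k$, we have $s^2/3\le V_k(s)\le|s|$ on $[-1,1]$.

Suppose that $y_k\to0$. The projection is then eventually inactive, so
$$s_{k+1}=s_k+p_k/k,\qquad p_{k+1}=p_k+(s_k-3x_k)/k.$$
Let $E_k=p_k^2/2+3V_k(s_k)-s_k^2/2$, which is at least $(p_k^2+s_k^2)/2$ for large $k$. Bound the first two terms of $E_{k+1}$ from below by convexity. The terms of order $1/k$ cancel, leaving
$$E_{k+1}\ge E_k-p_k^2/(2k^2)\ge(1-k^{-2})E_k.$$
Since $E_k\to0$, we must have $s_k=y_k=0$ for all large $k$.

Finally, suppose that $s_{k+1}=y_{k+1}=0$ for some $k\ge k_0$. Then $x_k=-\tanh(\alpha_ky_k)$, and $0=(k+1)y_k+3\tanh(\alpha_ky_k)$. This forces $y_k=s_k=0$. Going backwards, we reach $y_{k_0}=0$, a contradiction. \qed

\section{Proofs for the Applications}\label{app:appl}
\subsection{Proof for Proposition \ref{prop:finite}}
In model (ii), the gap and $g(\nu,y)$ depend only on the mean of $\nu$, so we identify $\nu$ with its mean. In both models, $\nu$ then ranges over a polytope.

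A Nash equilibrium is \emph{quasi-strict} if every unused action is strictly worse than the used ones. A unique correlated equilibrium is a quasi-strict Nash equilibrium \cite{Viossat}. The unique Nash equilibrium of a zero-sum matrix game is also quasi-strict \cite{BKS}.

Let $\nu^*$ be the equilibrium at $y^*$, with supports $S_i$, and let $\nu_y$ be any Nash equilibrium at $y$. By uniqueness and compactness, $\nu_y\to\nu^*$ as $y\to y^*$. By quasi-strictness, $\nu_y$ has the same supports for $y$ near $y^*$. We claim that there is $c>0$ such that, for all $\nu$ and all $y$ in an open neighborhood $\mathcal U$ of $y^*$,
\begin{equation}\label{eq:sharp}
c\|\nu-\nu_y\|\le\gap(\nu,y).
\end{equation}
Let $\xi$ be a vector parallel to the affine hull of the polytope. Define $Q_y(\xi)$ as the maximum of $-\xi_a$, over the coordinates $a$ at which $\nu^*$ vanishes, and of the following quantities:
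\begin{itemize}
\item in model (i), $\sum_x\xi_xr(d,x,y)$ for each $d=(i,b,b')$ with $b\notin S_i$ or $b'\in S_i$;
\item in model (ii), $\max_{b\in S_1}(U_y\xi_2)_b-\min_{b\in S_2}(U_y^T\xi_1)_b$, where $\xi=(\xi_1,\xi_2)$.
\end{itemize}
The deviations omitted here are strictly unprofitable at $(\nu^*,y^*)$. So if $Q_{y^*}(\xi)\le0$, then $\nu^*+t\xi$ is an equilibrium at $y^*$ for small $t>0$, and hence $\xi=0$. By homogeneity and continuity, $Q_y(\xi)\ge c\|\xi\|$ for all $y$ near $y^*$. Under $\nu_y$, each player is indifferent on $S_i$, which gives $Q_y(\nu-\nu_y)\le\gap(\nu,y)$. This proves \eqref{eq:sharp}. Since $\|g(\nu,y)-g(\nu_y,y)\|\le C\|\nu-\nu_y\|$, the error bound follows on $\mathcal U$.

Now consider the pairs $(\nu,y)$ with $y\notin\mathcal U$ and $\|g(\nu,y)-y^*\|\ge\mu\|y-y^*\|$. They form a compact set, since $g$ is bounded. This set contains no equilibrium, since $\mu>\mu_0$. So the gap is bounded away from zero on it, and increasing $\kappa$ gives the error bound everywhere.

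For the last claim, the function $(\|g(\nu,y)-y^*\|-\mu\|y-y^*\|)_+$ is continuous, semialgebraic and compactly supported. It vanishes wherever the gap does. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, some positive integer power of it is at most a constant times the gap. \qed

\subsection{Proof for Proposition \ref{prop:sg}}
Constants here may depend on the size of the game. Let $x=(s,a,b)$ and $Q_y=R+\zeta Py$. The update is \eqref{eq:slow}, where $g(x,y)$ is $y$ with coordinate $s$ replaced by $Q_y(x)$. The noise is bounded, and the iterates stay in the box $\Y_0$ with coordinates in $[0,1/(1-\zeta)]$. Put $p=1/(1+T)$. For each state $\bar s$ and actions $a',b'$, we use the gains
$$\mathbf 1\{s=\bar s\}\big(Q_y(s,a',b)-Q_y(x)\big),\qquad \mathbf 1\{s=\bar s\}\big(Q_y(x)-Q_y(s,a,b')\big),\qquad p-\mathbf 1\{s=\bar s\}.$$

\textbf{Error bound.} By the first two gains, $\int\mathbf 1\{s=\bar s\}Q_y\,d\nu$ is within $\gap(\nu,y)$ of $\nu(\bar s)$ times the value of the matrix game $Q_y(\bar s,\cdot,\cdot)$. That value is within $\zeta\|y-y^*\|_\infty$ of $y^*(\bar s)$. By the third gain, $\nu(\bar s)\ge p-\gap(\nu,y)$. Hence, on $\Y_0$,
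$$\|g(\nu,y)-y^*\|_\infty\le\big(1-(1-\zeta)p\big)\|y-y^*\|_\infty+2\gap(\nu,y).$$

\textbf{Regret for the third gain.} Let $\phi(s)\in[0,T]$ be the largest expected time to reach $\bar s$ from $s$. Then $\phi(\bar s)=0$, and $\phi(s)\ge1+P\phi(x)$ for $s\ne\bar s$. So the third gain is at most $p(\phi(s)-P\phi(x))$. The partial sums of this bound consist of a bounded telescoping term and a martingale with bounded increments. They satisfy the bound in Assumption \ref{as:regret}.

\textbf{Regret of the players.} By symmetry, consider the maximizer at $\bar s$. At times when another state is visited, set $l_k=\hat l_k=0$. Let
$$\bar l_k(a)=\mathbf 1\{s_k=\bar s\}\big(1-(1-\zeta)Q_{y_k}(\bar s,a,b_k)\big).$$
The gain from deviating to $a'$ is $(\bar l_k(a_k)-\bar l_k(a'))/(1-\zeta)$. Fix a window $[m,n]$. Let $u$ be the mixture of $a'$ and the uniform distribution, with weight $1/m$ on the latter. Then $u$ is feasible throughout the window, and $D_k:=\mathrm{KL}(u\|\pi_k)\le\log(Jn)$. The mirror descent inequality gives
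$$\ip{\pi_k-u}{\hat l_k}\le\frac{D_k-D_{k+1}}{\alpha_k}+\frac{\alpha_k}2\sum_a\hat l_k(a),\qquad\text{and}\qquad\ip{\pi_k}{\hat l_k}=l_k-\alpha_k\sum_a\hat l_k(a).$$
As in \cite{Neu}, the inequality $c/(1+c)\le\log(1+c)$ gives $e^{\alpha_n\hat l_k(a)}\le1+\alpha_nl_k\mathbf 1\{a_k=a\}/\pi_k(a)$. Given the past and $b_k$, the right side has mean $1+\alpha_n\bar l_k(a)$. So $\exp(\alpha_n\sum_{k=m}^{j-1}(\hat l_k(a)-\bar l_k(a)))$ is a supermartingale. By Ville's inequality, $W_a:=\max_{m\le j\le n}\sum_{k=m}^{j-1}(\hat l_k(a)-\bar l_k(a))$ satisfies $\Lt{W_a}\le\sqrt2/\alpha_n$. Summing, for every $j\le n$,
$$\sum_{k=m}^{j-1}\big(l_k-\ip u{\bar l_k}\big)\le\frac{\log(Jn)}{\alpha_n}+\frac32\alpha_m\sum_a(W_a+n-m)+\max_aW_a.$$
Replacing $u$ by $a'$ costs at most $(n-m)/m$. The terms $l_k-\bar l_k(a_k)$ are bounded martingale differences. Hence Assumption \ref{as:regret} holds for $n\le2k$ with $\Gamma=C\log k$. Theorem \ref{thm:eb}(a) now gives the bound on $y_k$.

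\textbf{Policies.} Let $n_{\bar s}$ be the number of visits to $\bar s$ in $[k,2k)$. Let $\Delta_{\bar s}\le1/(1-\zeta)$ be the duality gap of the empirical frequencies in the matrix game $Q_{y^*}(\bar s,\cdot,\cdot)$, with arbitrary frequencies if $n_{\bar s}=0$. The three gains give
$$n_{\bar s}\Delta_{\bar s}\le2\Reg_{k,2k}+2\sum_{j=k}^{2k-1}\|y_j-y^*\|_\infty,\qquad pk\le n_{\bar s}+\Reg_{k,2k}.$$
Therefore $pk\Lt{\Delta_{\bar s}}\le C\sqrt k\log k$. Put $\Delta=\max_{\bar s}\Delta_{\bar s}$. In each of these matrix games, each player guarantees the value up to $\Delta$. Iterating the Bellman inequality, each player guarantees $y^*$ up to $\Delta/(1-\zeta)$ in the stochastic game. Thus we may take $\epsilon_k=2\Delta/(1-\zeta)$. \qed

\end{document}
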